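\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[super,sort&compress]{natbib}
\usepackage{xcolor}

\newtheorem{theorem}{Theorem}
\newtheorem*{informaltheorem}{Theorem (Informal)}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}

\title{Quantum Simulation of Robust Training in Generic Coordinates\\ Needs Only the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training applies a discontinuous sign and a projection to every input coordinate, many times per parameter update. The Carleman approach to this loop requires contractive dynamics that stay away from the discontinuities. Here we replace those requirements by a genericity assumption. The data or initial-weight matrices are arbitrary square matrices of norm at most one, viewed through independent, sparse random rotations. We treat any $T$-step computation built from products with these matrices, averages and bounded coordinatewise maps. This includes exact sign-gradient robust training of deep networks with saturating signals. If the rotations act on blocks of size at least $\mathrm{poly}(T/\varepsilon)$, a quantum algorithm outputs the losses and predictions of a run in which each product and average has normalized error at most $\varepsilon$. It samples singular values using $\widetilde{\mathcal O}(\alpha\varepsilon^{-8})$ queries to an $\alpha$-normalized block-encoding of each matrix, and then repeats the computation classically at width $\widetilde{\mathcal O}(T^2\varepsilon^{-5})$. For convex $\ell_\infty$-robust linear classification, it estimates the true optimal robust loss. At inverse-polynomial accuracy that task is DQC1-hard, even on instances where standard training has a closed-form solution. The outputs are scalars, not the trained weights.
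\end{abstract}

\section*{Introduction}

Small, deliberately chosen changes to an input can overturn the prediction of a trained model. The usual defence is to train on such inputs, which are generated by projected gradient ascent (PGD) against the current parameters\cite{goodfellow,madry}. Each learning step then contains an optimization problem of its own. Under the $\ell_\infty$ threat model, that inner problem is solved by repeatedly taking the sign of a gradient and clipping the result.

Quantum algorithms for nonlinear dynamics offer costs polylogarithmic in dimension, mainly through Carleman linearization\cite{carleman}, and this method has been applied to ordinary training\cite{liu}. Wang, He, Zhang, Gonon and Zhao\cite{wang} extended it to the attacker--learner loop. They approximate sign and clipping by polynomials and solve one lifted linear system. Their theorem needs a contractive lift, a state inside the Euclidean unit ball and an efficiently readable final state. Its transfer to the exact dynamics needs every gradient coordinate to stay away from zero, and its polynomial degree bound is exponential in the number of attack substeps. They ask how to control the nonsmooth dynamics over long windows, which security-relevant outputs can be measured efficiently, and which models and schedules admit such an algorithm.

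High-dimensional probability suggests another route. When singular vectors are in generic position, first-order methods have limits that depend on a matrix only through its singular values. This is known from state evolution for rotationally invariant matrices\cite{vamp,fan} and from the spectral universality theorems of Dudeja, Sen and Lu\cite{dudeja}. Tensor programs describe similar limits for networks with Gaussian weights\cite{yang}. These theories hold the number of steps fixed, as do recent quantitative versions\cite{agazzi,quanttp}. Polynomially many steps have been reached for particular message-passing algorithms\cite{liwei}. For general Lipschitz iterations with Gaussian matrices, Reeves\cite{reeves} obtains bounds exponential in the number of steps and shows that this can be necessary. Such bounds do not give a polynomial-time simulation, and they do not cover sparse matrices.

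Here we prove a backward-error reduction with polynomial parameters. It applies to sparse matrices in generic coordinates and requires no continuity or stability of the update. Combined with quantum singular value sampling, it addresses the three questions above in this generic setting. To our knowledge, it is the first quantum algorithm for robust training with cost polylogarithmic in dimension that allows exact sign and clipping to switch on a constant fraction of the coordinates. Our hypotheses are incomparable with those of Wang et al., whose matrices need not be random and whose output is a parameter state.

\section*{Results}

Call a $d\times d$ matrix \emph{$B$-generic} if it has the form $X=P^\top AQ$. Here $A$ is any matrix of norm at most one, and $P,Q$ are independent random rotations acting within random groups of $B$ coordinates. If $A$ is $s$-sparse, then $X$ is $sB^2$-sparse.

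\begin{informaltheorem}
Consider $T$ steps, each of which applies a bounded coordinatewise map, takes an average and multiplies by a $B$-generic matrix or its transpose. Suppose that the remaining inputs are independent of the rotations and that $B\ge\mathrm{poly}(T/\varepsilon)$. Then a quantum algorithm outputs, with high probability, all the averages of a run in which every product and every average has normalized error at most $\varepsilon$. It makes
\[
\widetilde{\mathcal O}\bigl(\alpha\,\varepsilon^{-8}\bigr)
\]
queries to an $\alpha$-normalized block-encoding of each matrix, followed by $\mathrm{poly}(T/\varepsilon)$ classical work.
\end{informaltheorem}

The guarantee is of the kind given for finite-precision arithmetic. Signs, projections and activations are evaluated exactly, on slightly perturbed arguments. At fixed $\alpha$ and $\varepsilon$, the query count depends on neither the training length nor the number of attack substeps. These enter the classical work and the required block size. Under sparse access one may take $\alpha=sB^2$, so the total cost is polynomial in $s$, $B$, $T$, $1/\varepsilon$ and $\log d$.

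\begin{center}
\fcolorbox{black}{gray!10}{\parbox{0.92\textwidth}{\small
\textbf{Algorithmic summary}\medskip

\textbf{1. Sample the spectrum.} Apply singular value estimation to the maximally mixed state, and discard rare outcomes.

\textbf{2. Build a narrow copy.} Form an $n\times n$ diagonal matrix with the sampled distribution, where $n=\widetilde{\mathcal O}(T^2\varepsilon^{-5})$. Rotate it at random on both sides. Read the remaining inputs at $n$ random coordinates.

\textbf{3. Train the copy.} Run the original attack and learning rules classically at width $n$, with a little Gaussian noise in each product.

\textbf{4. Report.} Return the averages computed by the copy.}}
\end{center}

\subsection*{Robust training as a coordinatewise program}

Take a network of depth $L$ and width $d$, with initial weights $X_1,\dots,X_L$ and arbitrary inputs in $[-1,1]^d$. Assume that activations, readout weights and backpropagated signals saturate at a fixed level. An attack substep is
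\[
\Delta\leftarrow\clip\bigl(\Delta+\eta_\Delta\sign(\nabla_\Delta\mathcal L)\bigr),
\]
which is coordinatewise once the gradient is known. A learner step subtracts a rank-one matrix $\eta\,g a^\top/d$ from each layer. The current weights therefore act by
\[
W_l\,y=X_l\,y-\eta\sum_\tau g_l^{(\tau)}\,\frac{a_{l-1}^{(\tau)}\cdot y}{d},
\]
and similarly for $W_l^\top$. Each inner product is the average of a coordinatewise product. Training for $T_0$ updates with $K$ attack substeps is thus a computation of the required form, of length $T=\mathcal O(LKT_0^2)$. This representation is standard for tensor programs\cite{yang}. Losses and predictions on a given list of test inputs, clean or attacked, are functions of further averages. No tomography is involved.

Alternatively, $X$ can be the data matrix of a training set with $d$ examples and $d$ features. This is the setting of our results on convex models.

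\subsection*{Why a narrow copy suffices}

A step-by-step comparison of the two widths would amplify errors, so we compare the probabilities of whole runs. After noise is added, the likelihood of a run depends on each rotation only through two small Gram matrices. Its logarithm per coordinate is nearly independent of the block size. We tile the wide system with narrow runs that all report the same averages. The likelihood comparison shows that the wide system produces those averages with probability at least $e^{-c\varepsilon^2d}$. By concentration of measure, a typical rotation is then close to one that produces them. The difference between the two rotations is the backward error.

Comparing path likelihoods goes back to the large-deviation analysis of spin-glass dynamics by Ben Arous and Guionnet\cite{bag}. Using concentration to upgrade an exponentially small probability is familiar from the blowing-up lemma\cite{marton} and from Frieze's work on random graphs\cite{frieze}. We combine these ideas to transfer runs between different widths and block structures.

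\subsection*{Convex models and classical hardness}

Convexity turns backward error into forward error. For $\ell_\infty$-robust linear classification on generic data with a convex Lipschitz loss, Theorem~\ref{thm:convex} estimates the true optimal robust loss in polynomial time. With weight decay, it also estimates the $\ell_1$ norm of the minimizer, its Euclidean norm and its overlap with a teacher. These quantities determine its robust accuracy on isotropic Gaussian test data labelled by that teacher. The theorem also tracks the exact discontinuous iteration, with an error controlled by the step size.

Theorem~\ref{thm:hard} shows that, at inverse-polynomial attack budget and accuracy, estimating the optimal robust loss is hard for the one-clean-qubit class DQC1\cite{kl}. On the same instances, the problem without an attacker has a closed-form solution. Thus, unless DQC1 can be simulated classically, adding the attacker raises the classical cost from trivial to superpolynomial, while the quantum cost stays polynomial. The reduction passes through the trace of an inverse, whose DQC1-hardness was proved by Edenhofer, Hasegawa and Le Gall\cite{ehl}, following Cade and Montanaro\cite{cm}.

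\section*{Discussion}

In generic coordinates, a quantum computer is needed for only one part of simulating robust training: learning the distribution of singular values. One such sample can be reused for different attacks and schedules. If the distribution is known, as for random orthogonal initialization, the algorithm is entirely classical.

The restrictions are substantial. The rotations are not small perturbations. They erase the alignment between singular vectors and coordinate axes, so worst-case data and pretrained weights are not covered. Labels may depend on the data through a teacher, but the teacher must be independent of the rotations. For nonconvex networks we prove only backward error, and an unstable exact run may differ from the reported one. We treat square matrices and have not optimized the exponents. Two natural next steps are to replace random rotations by a deterministic incoherence condition, and to allow inputs with arbitrary correlations to the singular vectors.

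\section*{Methods}

\subsection*{Programs and approximate runs}

For $u,v\in\R^k$, write $\av(v)=k^{-1}\sum_iv_i$, $\langle u,v\rangle=u\cdot v/k$ and $|v|=\langle v,v\rangle^{1/2}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the usual operator and Frobenius norms.

Each \emph{site} $i\in[d]$ carries data $z_i$, such as the $i$th coordinates of all examples. A \emph{program} of length $T$ on matrices $X_1,\dots,X_M$, with $M\le T$, specifies measurable maps $f_t$ into $[-1,1]$ and choices $W_t\in\{X_a,X_a^\top:a\le M\}$. An \emph{$\varepsilon$-run} is a sequence of vectors $h_t\in\R^d$ and scalars $s_t$ such that, for $t=1,\dots,T$,
\begin{equation}\label{eq:run}
\begin{gathered}
x_t(i):=f_t\bigl(z_i;\,h_1(i),\dots,h_{t-1}(i);\,s_1,\dots,s_{t-1}\bigr),\\
|h_t-W_tx_t|\le\varepsilon,\qquad |s_t-\av(x_t)|\le\varepsilon .
\end{gathered}
\end{equation}
The exact run is the case $\varepsilon=0$. A line need not use both of its outputs. Vectors with a larger known bound are rescaled into $[-1,1]$.

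\subsection*{Generic coordinates and oracle model}

Let $B\le d$ be powers of two. A \emph{$B$-frame} is a random matrix
\[
R=\Pi'\diag(O_1,\dots,O_{d/B})\,\Pi ,
\]
where $\Pi,\Pi'$ are uniform permutation matrices, the $O_j$ are Haar distributed in $SO(B)$, and all factors are independent. We fix the program, the site data and real $d\times d$ matrices $A_a$ with $\|A_a\|\le1$. We then put $X_a=P_a^\top A_aQ_a$, using $2M$ independent $B$-frames.

The algorithm has classical query access to $z$. It also has a block-encoding of each $X_a/\alpha$, where $\alpha\ge1$, with controlled and inverse access. Sparse-access oracles supply one with $\alpha$ equal to the row and column sparsity\cite{gslw}. We state the results for exact block-encodings; a sufficiently accurate approximation changes the output law negligibly. Classical work is counted in real arithmetic, with Gaussian sampling and evaluation of the specified scalar maps at unit cost.

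\subsection*{Spectral summary and proxy}

Put $\sigma=1/\lceil12/\varepsilon\rceil$. Let $\nu_A$ be the empirical distribution of the singular values of $A$, and let $S^\sigma$ be the closed $\sigma$-neighbourhood of a set $S$. A diagonal $n\times n$ matrix $D$ with entries in $[0,1]$ is a \emph{summary} of $A$ if
\begin{equation}\label{eq:summary}
(1-\sigma^2)\,\nu_D(S)\le\nu_A(S^\sigma)\qquad\text{for every }S\subseteq\operatorname{supp}\nu_D .
\end{equation}
The quantum stage computes summaries $D_a$. The classical stage, called the \emph{proxy}, draws $n$ sites independently and uniformly. It also draws independent Haar matrices $\hat P_a,\hat Q_a\in SO(n)$. It forms $x_t\in\R^n$ as in \eqref{eq:run} and rounds $\av(x_t)$ to the nearest multiple $s_t$ of $\sigma$. If $W_t=X_a$, it sets
\begin{equation}\label{eq:proxy}
e_t=\hat Q_ax_t+\sigma\xi_t,\qquad h_t=\hat P_a^\top D_ae_t+\sigma\xi_t',
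\end{equation}
with fresh standard Gaussian vectors $\xi_t,\xi_t'$. If $W_t=X_a^\top$, the roles of $\hat P_a$ and $\hat Q_a$ are exchanged. The output is $(s_1,\dots,s_T)$.

\subsection*{Formal theorem statements}

\begin{theorem}[Simulation from the spectrum]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$, and suppose that in the model above
\[
B\ge C\,T^{10}\varepsilon^{-21}\delta^{-1}\log\frac{T}{\varepsilon\delta}.
\]
With probability at least $1-\delta$ over the frames and the algorithm, the output is the sequence of scalars of an $\varepsilon$-run. The algorithm makes $\mathcal O(\alpha\varepsilon^{-8}\log^2(M/\varepsilon\delta))$ queries to each block-encoding. It reads $z$ at $n=\mathcal O(T^2\varepsilon^{-5}\log(T/\varepsilon\delta))$ sites and performs $\mathcal O(Tn^3)$ classical operations in the proxy.
\end{theorem}

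For the convex problem, let the rows $X_j$ of one matrix $X=P^\top AQ$ be the examples. The site data include a teacher $\theta\in[-1,1]^d$. Example $j$ has label $+1$ with weight $p_j=\varphi((X\theta)_j,z_j)\in[0,1]$, and label $-1$ with the remaining weight. Here $\varphi$ is $\Lambda$-Lipschitz in its first argument, with $\Lambda\ge1$; fixed binary labels are a special case. Let $\ell$ be convex, nonincreasing and $1$-Lipschitz, with $|\ell(0)|\le1$.

The attacker may change each feature by $r/d$, where $r\in[0,1]$. Its optimal move is $\mp(r/d)\sign(u)$, the limit of sign-PGD on the margin\cite{goodfellow}. This lowers the margin by $\rho(u)=r\|u\|_1/d$. With weight decay $\lambda\in[0,1]$, the robust objective on $[-1,1]^d$ is therefore
\begin{equation}\label{eq:objective}
\begin{gathered}
\mathcal F(u)=\frac1d\sum_jL\bigl((Xu)_j,\rho(u);p_j\bigr)+\frac\lambda2|u|^2,\\
L(a,\rho;p):=p\,\ell(a-\rho)+(1-p)\,\ell(-a-\rho).
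\end{gathered}
\end{equation}
Let $(q_j,w_j)$ be the subgradient of the $j$th term in $(a,\rho)$ given by a fixed choice of $\ell'$. Then $q_j\in[-1,1]$ and $w_j\in[0,1]$. Exact robust training is the iteration
\begin{equation}\label{eq:train}
u_0=0,\qquad u_{k+1}=\clip_{[-1,1]}(u_k-\eta g_k),\qquad g_k=X^\top q+r\av(w)\sign(u_k)+\lambda u_k .
\end{equation}
A \emph{statistic} is a function $\Psi(u)=d^{-1}\sum_i\psi(u_i,z_i)$, where $|\psi|\le1$ and $\psi$ is $1$-Lipschitz in its first argument.

\begin{theorem}[Forward error for convex robust training]\label{thm:convex}
Each estimate below can be obtained with probability at least $1-\delta$. In each case it suffices that $B$ exceed a fixed polynomial in $\Lambda$, $1/\delta$ and the listed parameters. The running time is polynomial in these, $\alpha$, $\log d$ and the cost of a query.
\begin{enumerate}
\item The value $\min\mathcal F$, to error $\varepsilon$. The parameter is $1/\varepsilon$.
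\item For $\lambda>0$, a statistic of the minimizer, to error $\varepsilon$. The parameters are $1/\varepsilon$ and $1/\lambda$.
\item For $k\ge1$ and $0<\eta\le1/2$, a statistic of the exact iterate $u_k$, to error $9\eta\sqrt{\min\{k,1/(\eta\lambda)\}}$. The parameters are $k$ and $1/\eta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Hardness created by the attacker]\label{thm:hard}
There is a family of instances of Theorem~\ref{thm:convex}(1) with the following properties. The loss is fixed, $\lambda=0$, $\Lambda=1$, and $A$ is $9$-sparse. The quantities $1/r$, $1/\varepsilon$ and $B$ are polynomial in $\log d$, with $B$ as large as Theorem~\ref{thm:convex} requires.
\begin{enumerate}
\item Suppose that a randomized classical algorithm, with sparse access to $X$ and query access to $\theta$, estimates $\min\mathcal F$ to error $\varepsilon$ in time $\mathrm{poly}(\log d)$. Suppose that it succeeds with probability $2/3$ over the frames and its coins. Then every DQC1 promise problem has a bounded-error classical polynomial-time algorithm.
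\item The teacher in this family is random. With probability at least $0.99$ over it, setting $r=0$ makes $\theta$ the minimizer, and the optimal value is then given by an explicit formula up to $\mathcal O(d^{-1/2})$.
\end{enumerate}
\end{theorem}

\appendix
\numberwithin{equation}{section}

\section{Notation and standard facts}

For $F\in\R^{k\times p}$, write $G(F)=F^\top F/k$. Unspecified constants are absolute. We use the following published results.

\begin{itemize}
\item[(F1)] \textbf{Singular value estimation}\cite{kp,gslw}. Given a right singular vector, $\mathcal O(\alpha\sigma^{-1}\log(1/\beta))$ block-encoding queries estimate its singular value to within $\sigma$, with probability at least $1-\beta$. The estimate may be taken in $\sigma\mathbb Z\cap[0,1]$. Its law depends only on that singular value and the parameters.
\item[(F2)] \textbf{Corners of rotations}\cite{eaton,meckes}. For $k>2p$, the upper $p\times p$ corner of a Haar matrix in $SO(k)$ has density proportional to $\det(I-Z^\top Z)^{(k-2p-1)/2}$ on $\{\|Z\|<1\}$.
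\item[(F3)] \textbf{Concentration on rotations}\cite{meckes}. Equip any finite product of copies of $SO(B)$, $B\ge3$, with Haar measure and the $\ell_2$-sum of Frobenius distances. A $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-c_0Bt^2}$, where $c_0>0$ is absolute.
\item[(F4)] \textbf{Hamming concentration}\cite{mcdiarmid}. If $\mathcal G\subseteq[d]^n$ has uniform measure at least $e^{-\cK}$, the mean Hamming distance to $\mathcal G$ is at most $\sqrt{n\cK/2}$.
\item[(F5)] \textbf{Square roots}\cite{ps}. For positive semidefinite matrices, $\|G^{1/2}-G_0^{1/2}\|_F^2\le\|G-G_0\|_{\tr}$, where $\|\cdot\|_{\tr}$ is the trace norm.
\end{itemize}
We also use two elementary bounds. A standard Gaussian $\xi\in\R^k$ has $|\xi|>2$ with probability at most $e^{-k/2}$. A sum of $m$ numbers sampled without replacement has variance at most $m$ times the mean square of the population.

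\section{Spectral summaries and run likelihoods}

\begin{proposition}[Computing a summary]\label{prop:summary}
If $n\ge200\sigma^{-5}$, a summary of $A$ can be computed with failure probability at most $\delta$ using $\mathcal O(\alpha\sigma^{-8}\log^2(1/\sigma\delta))$ queries to $X=P^\top AQ$. Its law does not depend on $P$ or $Q$.
\end{proposition}

\begin{proof}
Put $p_0=\sigma^3/20$ and $\beta=\sigma^2p_0/4$. Apply (F1) to the maximally mixed state, and call the output law $\pi$. It depends only on $\nu_X=\nu_A$, has at most $2/\sigma$ atoms, and satisfies $\pi(S)\le\nu_A(S^\sigma)+\beta$.

Take $C\sigma^{-7}\log(1/\sigma\delta)$ samples and delete the atoms of empirical mass below $p_0$. By Chernoff bounds, with probability at least $1-\delta$, every retained atom $y$ has $\pi(y)\ge p_0/2$ and empirical mass at most $(1+\sigma^2/10)\pi(y)$. The deleted mass is at most $\sigma^2/10$. Renormalize, and round each mass up or down to a multiple of $1/n$ while keeping the total equal to one. Rounding increases a mass by a factor at most $1+1/(np_0)\le1+\sigma^2/10$. The result is the distribution of a diagonal matrix $D$, and $\nu_D\le(1+\sigma^2/2)\pi$ pointwise.

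For nonempty $S\subseteq\operatorname{supp}\nu_D$ we have $\beta\le\sigma^2\pi(S)/2$. Hence
\[
\nu_A(S^\sigma)\ge(1-\sigma^2/2)\pi(S)\ge(1-\sigma^2)\nu_D(S).\qedhere
\]
\end{proof}

The next statement is a finite-size estimate for a low-rank spherical integral; see Guionnet and Ma\"ida\cite{gm} for related asymptotics. What matters is that $\Phi$ does not depend on $k$ and that no Gram matrix is inverted.

\begin{proposition}[Likelihood is insensitive to block size]\label{prop:likelihood}
Let $G_0,H_0$ be positive semidefinite $p\times p$ matrices with entries in $[-4,4]$, and let $0<\sigma\le1/2$. There is a number $\Phi=\Phi(G_0,H_0,\sigma)$ with the following property. For every $k\ge4p+2$ and $F,E\in\R^{k\times p}$, put
\[
I_k(F,E)=\E_{O\in SO(k)}\exp\Bigl(-\frac{\|OF-E\|_F^2}{2\sigma^2}\Bigr),\qquad
\zeta=\|G(F)-G_0\|_F+\|G(E)-H_0\|_F .
\]
Then
\begin{equation}\label{eq:likelihood}
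\Bigl|\frac1k\log I_k(F,E)-\Phi\Bigr|\le\frac{Cp}{\sigma^2}\bigl(\sqrt\zeta+\zeta\bigr)+\frac{Cp^2\log(k/\sigma)}k .
\end{equation}
\end{proposition}

\begin{proof}
Write $G=G(F)$, $H=G(E)$ and $N=G^{1/2}H^{1/2}/\sigma^2$. Polar decomposition gives $F=\sqrt k\,UG^{1/2}$ and $E=\sqrt k\,VH^{1/2}$, where $U,V$ have orthonormal columns. Applying (F2) to $Z=V^\top OU$ yields
\[
I_k(F,E)=e^{-k(\tr G+\tr H)/2\sigma^2}\,\frac{J(N)}{J(0)},\qquad
J(N)=\int_{\|Z\|<1}e^{kg(Z)}\det(I-Z^\top Z)^{-(2p+1)/2}\,dZ,
\]
where $g(Z)=\tr(NZ)+\frac12\log\det(I-Z^\top Z)$. The function $g$ is concave, because $\det(I-Z^\top Z)=\det\bigl(\begin{smallmatrix}I&Z\\Z^\top&I\end{smallmatrix}\bigr)$. Let $\phi(N)=g(Z_*)\in[0,p\|N\|]$ be its maximum. We claim that
\begin{equation}\label{eq:laplace}
|\log J(N)-k\phi(N)|\le Cp^2\log\bigl(k(2+\|N\|)\bigr).
\end{equation}

For the lower bound, put $t=1/(k(2+\|N\|))$. Consider $Z=(1-t)Z_*+tY$, where the entries of $Y$ lie in $[-1/2p,1/2p]$. Then $\|Y\|\le1/2$ and $g(Y)\ge-p(1+\|N\|)$, so concavity gives $g(Z)\ge\phi(N)-2p/k$. These matrices fill volume $(t/p)^{p^2}$, and the determinant factor is at least one.

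For the upper bound, let $\nu_i$ be the singular values of $N$, and put $k'=k-2p-1\ge k/2$. By von Neumann's trace inequality, the integrand is at most
\[
\prod_i\max_{0\le y<1}e^{k\nu_iy}(1-y^2)^{k'/2}.
\]
The $i$th maximizer satisfies $k'y/(1-y^2)=k\nu_i$, and therefore $(1-y^2)^{-1}\le1+2\nu_i$. The integrand is thus at most $e^{k\phi(N)}(1+2\|N\|)^{p(2p+1)/2}$. The domain has volume at most $2^{p^2}$. This proves \eqref{eq:laplace}, which also applies to $N=0$ with $\phi(0)=0$.

Now define
\[
\Phi=-\frac{\tr G_0+\tr H_0}{2\sigma^2}+\phi\bigl(G_0^{1/2}H_0^{1/2}/\sigma^2\bigr).
\]
The function $\phi$ is $1$-Lipschitz in trace norm. By (F5), both square roots differ from their reference values by at most $p^{1/4}\sqrt\zeta$ in Frobenius norm. The reference square roots have Frobenius norm at most $2\sqrt p$. Hence
\[
\|G^{1/2}H^{1/2}-G_0^{1/2}H_0^{1/2}\|_{\tr}\le4p\sqrt\zeta+p\zeta .
\]
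The sum of the traces changes by at most $\sqrt p\,\zeta$. Finally, $\|N\|\le(4p+\zeta)/\sigma^2$, so the logarithm in \eqref{eq:laplace} is at most $C\log(k/\sigma)+\zeta$. These bounds give \eqref{eq:likelihood}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We prove failure probability at most $5\delta$; rescaling $\delta$ then gives the theorem. Let $c>0$ be a small absolute constant, fixed in Step~6. Put
\[
\kappa=c_1\sigma^8/T^3,\qquad n=\text{the least power of two above }C_1T^2\sigma^{-5}\log(T/\sigma\delta),
\]
where $c_1$ is chosen small and then $C_1$ large, depending only on $c$. For large enough $C$, the hypothesis on $B$ implies
\begin{equation}\label{eq:sizes}
d\ge B\ge\max\Bigl\{\frac{1536\,T^2n}{\delta\kappa^2},\ \frac{2n^2}{\sigma^2},\ \frac{4nT}{\sigma^4}\Bigr\}.
\end{equation}
By Proposition~\ref{prop:summary}, used with failure probability $\delta/M$, all summaries are valid with probability at least $1-\delta$. The summaries and the proxy are independent of the true frames. Fix valid summaries, and ignore any matrix that the program does not use.

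\medskip\noindent\textbf{Step 1. Group proxy runs into cells.}
A \emph{transcript} is the list $(e_t,h_t)_{t\le T}$. To each frame $R\in\{P_a,Q_a\}$ we attach two matrices $F_R,E_R$. A line with $W_t=X_a$ contributes the column pair $(x_t,e_t)$ to $(F_{Q_a},E_{Q_a})$, and the pair $(h_t,D_ae_t)$ to $(F_{P_a},E_{P_a})$. For $X_a^\top$, exchange $P_a$ and $Q_a$. The numbers of columns satisfy $p_R\le T$, $\sum_Rp_R=2T$ and $\sum_Rp_R^2\le2T^2$.

Call a run \emph{regular} if every column has normalized norm at most $2$. By \eqref{eq:proxy}, regularity fails with probability at most $2Te^{-n/2}\le\delta$. The \emph{cell} of a regular run records its output $s=(s_t)$. It also records, for each entry of each $G(F_R)$ and $G(E_R)$, which interval of a fixed length-$\kappa$ partition contains that entry. There are at most $N_0=(3/\sigma)^T(9/\kappa)^{4T^2}$ cells. Put
\[
\cK=\log(2N_0/\delta)=\mathcal O\bigl(T^2\log(T/\sigma\delta)\bigr).
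\]
Cells of probability below $2e^{-\cK}$ have total probability at most $\delta$. It therefore suffices to fix a cell of probability at least $2e^{-\cK}$ and prove the following assertion.

\begin{quote}
With probability at least $1-2\delta$ over the true frames, the output $s$ of this cell is the sequence of scalars of an $\varepsilon$-run.
\end{quote}

From now on we \emph{freeze} the scalars: every $f_t$ receives the fixed numbers $s_1,\dots,s_{t-1}$. Membership in the cell still requires the rounded averages to equal $s$. The frozen and original proxies agree on that event, so the probability of the cell is unchanged. Given the sites and rotations, the frozen transcript has density
\begin{equation}\label{eq:density}
(2\pi\sigma^2)^{-nT}\prod_R\exp\Bigl(-\frac{\|\hat RF_R-E_R\|_F^2}{2\sigma^2}\Bigr).
\end{equation}
Indeed, this is the product of the successive conditional Gaussian densities in \eqref{eq:proxy}, because $\|h-\hat R^\top y\|_2=\|\hat Rh-y\|_2$.

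\medskip\noindent\textbf{Step 2. Tile the sites with proxies.}
Let $\mathcal G\subseteq[d]^n$ consist of the site tuples for which the cell has conditional probability at least $e^{-\cK}$. Its measure is at least $e^{-\cK}$. In a uniformly random partition of $[d]$ into ordered $n$-tuples, each tuple is within total variation distance $n^2/d$ of an independent sample. By (F4), some partition therefore has mean Hamming distance to $\mathcal G$ at most
\[
n\bigl(\sqrt{\cK/2n}+n^2/d\bigr)\le n\sigma^2 .
\]
Fix this partition and call its tuples \emph{tiles}. Give each tile the site data of a nearest tuple in $\mathcal G$. This changes $z$ to data $z'$ at no more than $\sigma^2d$ sites.

Run independent frozen proxies on the tiles, with data $z'$, and concatenate their transcripts. Let $\mu$ be the resulting law. Let $\Omega_0$ be the event that every tile lies in the cell. Then
\begin{equation}\label{eq:tiled}
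\mu(\Omega_0)\ge e^{-\cK d/n}.
\end{equation}
The symbols $F_R,E_R$ now denote the concatenated matrices, with $d$ rows. On $\Omega_0$, each of their columns $y$ satisfies
\begin{equation}\label{eq:columns}
|y|\le2,\qquad\|y\|_\infty\le2\sqrt n,\qquad\|y\|_4^4\le16nd .
\end{equation}
The global Gram matrices are averages of the tile Gram matrices. They therefore differ from those of any tile by at most $\kappa$ in each entry.

\medskip\noindent\textbf{Step 3. Align the tiles with the singular vectors.}
Fix $a$ and omit it from the notation. Let $\bar D$ be the $d\times d$ diagonal matrix that repeats $D$ on every tile. Each level set $J$ of its diagonal has size at least $d/n\ge\sigma^{-2}$. By \eqref{eq:summary} and Hall's marriage theorem, we can assign to each $J$ a collection of $\lfloor(1-\sigma^2)|J|\rfloor$ singular values of $A$ that lie within $\sigma$ of its level. These collections can be chosen disjoint, counting multiplicity. We may thus order a singular value decomposition $A=U\Sigma V^\top$ so that $|\Sigma_{ii}-\bar D_{ii}|\le\sigma$, except at no more than $2\sigma^2|J|$ \emph{bad} indices in each $J$. Put $A'=U\bar DV^\top$.

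Let $\Gamma$ be a uniformly random signed permutation that preserves every level set, chosen independently for each $a$. It commutes with $\bar D$. Define
\[
\tilde E_Q=V\Gamma E_Q,\qquad\tilde E_P=U\Gamma E_P .
\]
These changes of variables preserve Gram matrices. In a line that uses $X$, the columns $e_t$ and $\bar De_t$ become $\tilde e_t=V\Gamma e_t$ and $A'\tilde e_t$. In a line that uses $X^\top$, they become $\tilde e_t=U\Gamma e_t$ and $A'^\top\tilde e_t$. Replacing $A'$ by $A$ in either line causes an error of normalized norm $|(\Sigma-\bar D)\Gamma e_t|$.

Fix a transcript in $\Omega_0$. The quantity $d^{-1}\sum_{i\text{ bad}}(\Gamma e_t)_i^2$ has mean at most $8\sigma^2$. By \eqref{eq:columns}, its variance is at most $16n/d$. It therefore exceeds $12\sigma^2$ with probability at most $n/(\sigma^4d)$. The other indices contribute at most $4\sigma^2$ to the squared error. By \eqref{eq:sizes}, with probability at least $3/4$ over the matrices $\Gamma$,
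\begin{equation}\label{eq:mismatch}
|(\Sigma-\bar D)\Gamma e_t|\le4\sigma\qquad\text{for all }t .
\end{equation}

The random signs also control fourth moments. Let $\varpi$ be the permutation underlying $\Gamma$. For any column $y$, averaging over the signs and applying Jensen's inequality gives
\begin{equation}\label{eq:flat}
\E\|V\Gamma y\|_4^4\le3\,\E\sum_i\Bigl(\sum_lV_{il}^2\,y_{\varpi(l)}^2\Bigr)^2\le3\|y\|_4^4\le48nd .
\end{equation}
The same holds with $U$ in place of $V$.

\medskip\noindent\textbf{Step 4. Fix the permutations of the true frames.}
For a frame $R=\Pi'\diag(O_{R,j})\Pi$, let $F_{R,j}$ and $\tilde E_{R,j}$ be the $j$th blocks of $B$ rows in $\Pi F_R$ and $\Pi'^\top\tilde E_R$. Define
\[
\zeta_{R,j}=\|G(F_{R,j})-G(F_R)\|_F+\|G(\tilde E_{R,j})-G(E_R)\|_F,\qquad
\Theta=\sum_R\frac Bd\sum_j\zeta_{R,j}^2 .
\]
Draw the transcript from $\mu(\,\cdot\mid\Omega_0)$, independently of the matrices $\Gamma$ and the frame permutations. Each block is a uniform $B$-subset of rows. By \eqref{eq:columns} and \eqref{eq:flat}, each entry of its Gram matrix has mean squared deviation at most $48n/B$ from the global entry. Hence $\E\Theta\le384T^2n/B\le\delta\kappa^2/4$.

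With probability at least $1-\delta$ over the frame permutations, the conditional mean of $\Theta$ is at most $\kappa^2/4$. Fix such permutations. Then $\Theta\le\kappa^2$ with probability at least $3/4$. Combining this with Step~3, we can fix the matrices $\Gamma$ so that the set
\[
\Omega_1=\{\text{transcripts in }\Omega_0\text{ satisfying \eqref{eq:mismatch} and }\Theta\le\kappa^2\}
\]
has $\mu(\Omega_1)\ge\frac12e^{-\cK d/n}$. None of these choices depends on the blocks $O=(O_{R,j})$, which remain independent and Haar distributed.

\medskip\noindent\textbf{Step 5. Compare likelihoods.}
Consider the frozen noisy process \eqref{eq:proxy} at width $d$. Use the data $z'$, the true frames, and $A_a'$ in place of $D_a$, transposed in lines that use $X_a^\top$. Its transcript is $(\tilde e_t,h_t)_t$. We identify it with $(e_t,h_t)_t$ through the orthogonal changes of variables in Step~3. Let $\mu'$ be its law, averaged over $O$.

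Both $\mu$ and $\mu'$ have densities of the form \eqref{eq:density}, averaged over independent rotations, and they have the same prefactor. Thus
\[
\frac{d\mu'}{d\mu}=\prod_R\frac{\prod_{j=1}^{d/B}I_B(F_{R,j},\tilde E_{R,j})}{\prod_{\text{tiles }J}I_n(F_R|_J,E_R|_J)} .
\]
On $\Omega_1$, apply Proposition~\ref{prop:likelihood} to every factor, with $G_0=G(F_R)$ and $H_0=G(E_R)$. For each $R$, the leading term $d\Phi$ cancels between numerator and denominator. Each tile has $\zeta\le2T\kappa$. For the blocks, $\Theta\le\kappa^2$ and Jensen's inequality bound the average of $\sqrt{\zeta_{R,j}}+\zeta_{R,j}$ by $2\sqrt\kappa$. Since $B\ge n$, we obtain
\[
\frac{d\mu'}{d\mu}\ge e^{-\chi d}\ \text{ on }\Omega_1,\qquad
\chi=C\Bigl(\frac{T^{3/2}\sqrt\kappa}{\sigma^2}+\frac{T^2\log(n/\sigma)}n\Bigr).
\]
The choices of $c_1$ and $C_1$ ensure that $\chi+\cK/n\le c\sigma^2$. Consequently,
\begin{equation}\label{eq:rare}
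\mu'(\Omega_1)\ge\tfrac12e^{-c\sigma^2d}.
\end{equation}

\medskip\noindent\textbf{Step 6. Pass from rare rotations to typical ones.}
Consider the event that the wide process lands in $\Omega_1$ while all its standard Gaussian vectors have normalized norm at most $2$. Let $\mathcal S$ be the set of $O$ for which this event has positive conditional probability. By \eqref{eq:rare}, the Haar measure of $\mathcal S$ is at least
\[
\tfrac12e^{-c\sigma^2d}-2Te^{-d/2}\ge e^{-2c\sigma^2d}.
\]
Apply (F3) to $-\dist(\cdot,\mathcal S)$. This shows that $\E\dist(O,\mathcal S)\le(2c\sigma^2d/c_0B)^{1/2}$. Now apply (F3) to $\dist(\cdot,\mathcal S)$. With probability at least $1-\delta$,
\[
\frac Bd\dist(O,\mathcal S)^2\le\frac{4c\sigma^2}{c_0}+\frac{2\log(1/\delta)}{c_0d}<\frac{\sigma^2}8 ,
\]
provided $c\le\min\{c_0/64,1/8\}$ and the constant in the theorem is large enough.

Choose $O'\in\mathcal S$ within this distance, and let $R'$ denote the corresponding frames. By the definition of $\mathcal S$, there is a transcript in $\Omega_1$ such that $|R'y-\tilde y|\le2\sigma$ for every column pair $(y,\tilde y)$ of every $(F_R,\tilde E_R)$. The $j$th block of $\Pi y$ has squared normalized norm at most $4+\zeta_{R,j}$. Also $\|O_{R,j}-O'_{R,j}\|\le2$. Therefore
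\[
|(R-R')y|^2\le\frac Bd\sum_j\|O_{R,j}-O'_{R,j}\|^2(4+\zeta_{R,j})\le\frac{\sigma^2}2+4\kappa\le\sigma^2 .
\]
For the true frames, every column pair thus satisfies $|Ry-\tilde y|\le3\sigma$.

\medskip\noindent\textbf{Step 7. Assemble the run.}
Keep the vectors $h_t$ of this transcript and the scalars $s_t$. Write $x_t'$ and $x_t$ for the values of $f_t$ computed from $z'$ and $z$, respectively. If $W_t=P^\top AQ$, Step~6 and \eqref{eq:mismatch} give
\[
|h_t-W_tx_t'|\le|Ph_t-A'\tilde e_t|+|(A'-A)\tilde e_t|+|A(\tilde e_t-Qx_t')|\le3\sigma+4\sigma+3\sigma .
\]
The transposed case is identical. Since the same $h_t$ and $s_t$ are used for both data sets, $x_t$ and $x_t'$ differ only at the altered sites. Hence $|x_t-x_t'|\le2\sigma$, and $|h_t-W_tx_t|\le12\sigma\le\varepsilon$. On every tile, the average of $x_t'$ rounds to $s_t$. Thus $|s_t-\av(x_t)|\le\sigma/2+2\sigma^2\le\varepsilon$.

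This is an $\varepsilon$-run. The only excluded events for the true frames are those of Steps~4 and~6, which proves the assertion in Step~1. The query bound is Proposition~\ref{prop:summary}. Sampling the Haar matrices dominates the cost of the proxy. \qed

\section{Proof of Theorem~\ref{thm:convex}}

One program line computes $X\theta$. Each step of \eqref{eq:train} takes four more lines, which compute $Xu$, $\|u\|_1/d$, $X^\top q$ and $\av(w)$. All multiplied or averaged vectors lie in $[-1,1]^d$. We show that every $\varepsilon_0$-run, with $\varepsilon_0\le1/2$, is an inexact subgradient method.

Let $u$ be an iterate of such a run, and let $\tilde g$ be its update direction. The run evaluates $(q,w)$ at quantities $(\tilde a,\tilde\rho;\tilde p)$ satisfying
\[
|\tilde a-Xu|\le\varepsilon_0,\qquad|\tilde\rho-\rho(u)|\le\varepsilon_0,\qquad|\tilde p-p|\le\Lambda\varepsilon_0 .
\]
The function $L$ is jointly convex in $(a,\rho)$ and $1$-Lipschitz in each. For $v\in[-1,1]^d$, the subgradient inequality at $(\tilde a,\tilde\rho)$ gives
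\[
\av L(Xv,\rho(v);\tilde p)\ge\av L(Xu,\rho(u);\tilde p)+\langle q,X(v-u)\rangle+\av(w)\bigl(\rho(v)-\rho(u)\bigr)-4\varepsilon_0 .
\]
We have $\av(w)\ge0$ and $\rho(v)-\rho(u)\ge r\langle\sign u,v-u\rangle$. Since $|\partial_pL|\le2|a|$, replacing $\tilde p$ by $p$ costs at most $2\Lambda\varepsilon_0$ on each side. Finally, $\tilde g$ is within $2\varepsilon_0$ of $X^\top q+r\av(w)\sign u+\lambda u$, and $|v-u|\le2$. With $\varepsilon_1=12\Lambda\varepsilon_0$, we conclude that
\begin{equation}\label{eq:subgradient}
\mathcal F(v)\ge\mathcal F(u)+\langle\tilde g,v-u\rangle+\frac\lambda2|v-u|^2-\varepsilon_1,\qquad|\tilde g|\le4 .
\end{equation}
In all three items we take $\eta\le1/2$ and $\varepsilon_0=\eta^2/(12\Lambda)$, so that $\varepsilon_1\le\eta$.

\medskip\noindent\textbf{Item (1).}
Let $u_*$ be a minimizer, and let $\tilde u_k$ be the iterates of the run. Clipping is nonexpansive, so \eqref{eq:subgradient} gives
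\[
|\tilde u_{k+1}-u_*|^2\le|\tilde u_k-u_*|^2-2\eta\bigl(\mathcal F(\tilde u_k)-\mathcal F(u_*)\bigr)+18\eta^2 .
\]
Sum this over $\lceil\eta^{-2}\rceil$ steps. By convexity, the average iterate $\bar u$ satisfies $\mathcal F(\bar u)-\min\mathcal F\le10\eta$.

Three further lines compute $X\bar u$, $\|\bar u\|_1/d$ and $|\bar u|^2$. The resulting vector of losses has normalized norm at most $5$. Truncating it at $\pm1/\eta$ changes its average by at most $25\eta$. A last line multiplies the truncated vector by $\eta$ and averages it. After rescaling, this adds error at most $\varepsilon_0/\eta$. We obtain $\min\mathcal F$ to error $\mathcal O(\eta)$. Take $\eta$ to be a small multiple of $\varepsilon$ and apply Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Item (2).}
Strong convexity gives $|\bar u-u_*|^2\le20\eta/\lambda$. Take $\eta$ to be a small multiple of $\lambda\varepsilon^2$, and add one line for $\Psi(\bar u)$.

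\medskip\noindent\textbf{Item (3).}
We use the stability argument for nonsmooth descent of Bassily et al.\cite{bassily}. The exact direction $g_k$ satisfies \eqref{eq:subgradient} with zero error, and $|g_k|\le3$. Adding the inequalities for $u_k$ and $\tilde u_k$ gives
\[
\langle\tilde g_k-g_k,\tilde u_k-u_k\rangle\ge\lambda|\tilde u_k-u_k|^2-\eta .
\]
Hence $|\tilde u_{k+1}-u_{k+1}|^2\le(1-2\eta\lambda)|\tilde u_k-u_k|^2+51\eta^2$. It follows that $|\tilde u_k-u_k|^2\le51\eta^2\min\{k,1/(\eta\lambda)\}$. One more line evaluates $\Psi(\tilde u_k)$ to error $\varepsilon_0\le\eta$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

Write $\ntr$ for the normalized trace. Estimating $\operatorname{Re}\ntr U$ to inverse-polynomial error, for a circuit $U$ of two-qubit gates, is DQC1-hard\cite{kl,sj}. Adding one qubit for real and imaginary parts, we may assume that $U=U_{m-1}\cdots U_0$ is real orthogonal and that its gates are $8$-sparse. Pad with identity gates so that $m\ge2$ is a power of two. Let $\omega\le1/2$ be inverse polynomial. We will estimate $\ntr U$ to error $\mathcal O(\omega)$. Add idle qubits until the dimension $d$ below satisfies $\log d\ge m/\omega$ and exceeds a large absolute constant.

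\medskip\noindent\textbf{Step 1. Encode the trace in a sparse matrix.}
Put
\[
Y=\sum_{t\in\mathbb Z_m}|t+1\rangle\langle t|\otimes U_t,\qquad\varrho=\omega^{1/m},\qquad A=\frac{I-\varrho Y}2 .
\]
The matrix $A$ is $9$-sparse, and its singular values lie in $[\gamma,1]$ with $\gamma=1/(4m)$. Since $Y$ is orthogonal,
\[
(A^\top A)^{-1}=\frac4{1-\varrho^2}\sum_{k\in\mathbb Z}\varrho^{|k|}Y^k .
\]
The trace of $Y^k$ vanishes unless $m$ divides $k$, and $\ntr Y^{jm}=\ntr U^j$. Therefore
\begin{equation}\label{eq:traces}
\ntr A^\top A=\frac{1+\varrho^2}4,\qquad
\Bigl|\frac{1-\varrho^2}4\,\ntr(A^\top A)^{-1}-1-2\omega\,\ntr U\Bigr|\le4\omega^2 .
\end{equation}

\medskip\noindent\textbf{Step 2. Define the training problem.}
Use the modified Huber loss: $\ell(a)=(1-a)^2/4$ on $[-1,1]$, with $\ell(a)=-a$ for $a<-1$ and $\ell(a)=0$ for $a>1$. Let $\varphi(a)=(1+\clip_{[-1,1]}a)/2$ and $\lambda=0$. Set
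\[
\mu=\sqrt{2\log(1000d)},\qquad\tau=\frac1{8\mu},\qquad r=\frac{\tau\gamma^2}{4\mu},\qquad\varepsilon=r^2\omega^2 .
\]
Let $B$ be the least power of two allowed by Theorem~\ref{thm:convex}(1) with $\delta=1/3$. It is polynomial in $\log d$, and so is at most $d$. Let $X=P^\top AQ$. Take $\theta=\tau y$, where $y\in\{\pm1\}^d$ is uniform and independent of the frames. Write $b=X\theta$, $S=(X^\top X)^{-1}$ and $\beta=\langle y,Sy\rangle$.

For every $X$, Hoeffding's inequality and a union bound show that
\begin{equation}\label{eq:sup}
\|Xy\|_\infty\le\mu,\qquad\|XSy\|_\infty\le\mu/\gamma,\qquad\|Sy\|_\infty\le\mu/\gamma^2
\end{equation}
with probability at least $0.994$ over $y$. For a symmetric matrix $H$, the form $\langle y,Hy\rangle$ has mean $\ntr H$ and variance at most $2\|H\|^2/d$. With probability at least $0.99$ we thus have both \eqref{eq:sup} and
\begin{equation}\label{eq:forms}
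|b|^2=\tau^2\frac{1+\varrho^2}4+\mathcal O(d^{-1/2}),\qquad\beta=\ntr(A^\top A)^{-1}+\mathcal O(\gamma^{-2}d^{-1/2}).
\end{equation}
Assume these bounds. In particular, $\|b\|_\infty\le1/8$, so $p=(1+b)/2$.

\medskip\noindent\textbf{Step 3. Solve the robust problem.}
Consider the open region where $y_iu_i\in(0,1)$ for all $i$ and $\|Xu\|_\infty+\rho(u)<1$. There $\rho(u)=\bar\rho:=r\langle y,u\rangle$, and expanding \eqref{eq:objective} gives
\[
4\mathcal F(u)=(1+\bar\rho)^2(1-|b|^2)+|Xu-(1+\bar\rho)b|^2 .
\]
Make the invertible affine substitution $v=(1+\bar\rho)\theta-u$. Then $1+\bar\rho=(1-r\langle y,v\rangle)/(1-r\tau)$, and the right-hand side becomes
\[
c_r\bigl(1-r\langle y,v\rangle\bigr)^2+|Xv|^2,\qquad c_r:=\frac{1-|b|^2}{(1-r\tau)^2}\in[1/2,2].
\]
This quadratic has minimum $c_r/(1+c_rr^2\beta)$, attained at
\[
v=\frac{c_rr}{1+c_rr^2\beta}\,Sy .
\]
By \eqref{eq:sup} and the choice of $r$, both $\|v\|_\infty$ and $\|Xv\|_\infty$ are at most $\tau/2$. Hence $1+\bar\rho\in[1,9/8]$, $y_iu_i\in[\tau/2,2\tau]$ and $\|Xu\|_\infty\le1/4$. The corresponding $u$ lies in the open region. It is therefore a local minimizer of the convex function $\mathcal F$, and thus a global one. We obtain
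\begin{equation}\label{eq:value}
\frac1{4\min\mathcal F}=\frac{(1-r\tau)^2}{1-|b|^2}+r^2\beta .
\end{equation}
The same calculation with $r=0$ gives the minimizer $\theta$ and the value $(1-|b|^2)/4$. Together with \eqref{eq:forms}, this proves item~(2).

\medskip\noindent\textbf{Step 4. Complete the reduction.}
The right-hand side of \eqref{eq:value} is bounded above and below by positive constants. By \eqref{eq:forms}, an $\varepsilon$-estimate of $\min\mathcal F$ therefore determines $\ntr(A^\top A)^{-1}$ to error $\mathcal O((\varepsilon+d^{-1/2})/r^2)=\mathcal O(\omega^2)$. By \eqref{eq:traces}, it determines $\ntr U$ to error $\mathcal O(\omega)$.

A classical reduction can simulate the oracles in polynomial time. It samples the signs $y_i$, the permutation values and the $B\times B$ blocks only when they are needed, and stores them for consistency. One row or column of $X$ involves only polynomially many of these objects, and its entries can be computed to polynomially many bits. The assumed algorithm then estimates $\ntr U$ with probability at least $2/3-0.01$. Taking the median of independent repetitions proves item~(1). \qed

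\end{document}
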